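# A STABLE FORWARD ALGORITHM FOR OPTIMAL STOPPING OF FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider forward improvement iteration for an absorbing Markov chain with $N$ states when the expectations it compares are known only approximately. Errors of size $\varepsilon$ can then cost $(N-1)\varepsilon$. A weighted iteration is presented, in which each state receives a bonus logarithmic in the mass that stops there. It loses at most $4\varepsilon\log_2N$ on every such chain. This order is best possible for deterministic procedures that never readmit a state and see the pay-off only through the comparisons. For pay-offs in $[0,1]$ and $m\ge\log^7(N/\delta)$, a Monte Carlo version followed by exact iteration on an estimated chain uses at most $7m$ paths per state. With probability at least $1-\delta$ it loses $O(\sqrt{\log(N/\delta)/m})$ at all starting states, which is the minimax order. These bounds do not involve the discount factor or the time to absorption.

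*Keywords:* Optimal stopping; algorithm; error propagation; Monte Carlo; minimax rate

2020 Mathematics Subject Classification: Primary 60G40; 60J10; 65C05

## 1. Introduction

Let $(Z_n)_n$ be a homogeneous Markov chain on a set $S$ of $N\ge2$ states, and let $g\colon S\to\mathbb R$ be a pay-off. We assume that a known set $A$ of absorbing states is reached almost surely from every state. Discounted and finite-horizon problems have this form; see Section 4. The value function is
$$v(z)=\sup_\tau \mathrm E_z\,g(Z_\tau),$$
the smallest excessive majorant of $g$. For $A\subseteq B\subseteq S$, write
$$\tau(B)=\inf\{n\ge0: Z_n\in B\},\qquad \tau_1(B)=\inf\{n\ge1: Z_n\in B\}.$$
The *loss* of the stopping set $B$ is
$$\ell(B)=\max_{z\in S}\big(v(z)-\mathrm E_z\,g(Z_{\tau(B)})\big).$$

*Forward improvement iteration* (FII) starts from $B^0=S$ and puts
$$B^{k+1}=\{z\in B^k: g(z)\ge \mathrm E_z\,g(Z_{\tau_1(B^k)})\}.$$
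For finite chains, absorbing or not, Irle (2006, Remarks 1 and 2, Corollary 1) obtained the following result.

**Theorem 1.** *After at most $N$ steps, FII arrives at the set $F=\{v=g\}$, and $\tau(F)$ is optimal.*

Irle proposed replacing the expectations by averages over simulated paths, and used 10 000 paths per state and iteration. A state deleted by mistake is never readmitted, however, and later comparisons are made without it. We ask how much such mistakes must cost, and how many paths per state are needed. Two examples show the difficulty.

**Example 1.** Let the chain move deterministically through $1,\dots,N$, with $A=\{N\}$ and $g(z)=sz$. Suppose that the gain from continuing is known to within $\varepsilon$, and that a state is deleted when its estimated gain exceeds a fixed threshold $c$. If $c\ge0$, take $s=\varepsilon$ and let all estimates be $0$. Then nothing is deleted. If $c<0$, take $s=\min\{c,-\varepsilon\}$, overestimate the gain by $\varepsilon$ at the smallest remaining state, and make no other errors. Then $1,\dots,N-1$ are deleted in turn. In both cases the loss is at least $(N-1)\varepsilon$.

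**Example 2.** Let two states of pay-off $0$ lead to each other with probability $1-p$, and to an absorbing state of pay-off $1$ with probability $p$. With $m$ paths per state, the simulated FII stops at once, with loss $1$, with probability at least $1-2mp$. So no value of $m$ serves all chains with three states.

In Section 2 we add to the pay-off of a state a multiple of the logarithm of the mass that currently stops there. With a suitable treatment of doubtful comparisons, this reduces the loss to $4\varepsilon\log_2N$ (Theorem 2). The logarithm cannot be avoided by any deterministic procedure that works with decreasing sets and learns about $g$ only through the comparisons (Theorem 3).

In Section 3 we assume that $0\le g\le1$ and that the chain can only be simulated. Theorems 4 and 5 show that the number of paths per state necessary and sufficient for loss $\Delta$ with probability $1-\delta$ has the exact order
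$$\frac{\log(N/\delta)}{\Delta^2},$$
provided that $\Delta\le\log^{-3}(N/\delta)$, $\delta\le\frac14$ and $N\ge150$. Applications are given in Section 4.

FII goes back to Irle (1980) and is related to the elimination algorithm of Sonin (1999). The convergence theorems of Miclo and Villeneuve (2021) and Christensen *et al.* (2021) concern exact expectations. Bender and Schoenmakers (2006) proved stability of a related finite-horizon iteration as the errors tend to zero. For decision processes with discount factor $\alpha$, approximate policy iteration amplifies errors by a factor of order $(1-\alpha)^{-2}$ (Bertsekas and Tsitsiklis (1996)). Nonstationary policies reduce this to $(1-\alpha)^{-1}$ (Scherrer and Lesner (2012)).

For a single starting state, $O(N/\Delta^2)$ paths suffice if one searches through all stopping sets; compare Goel *et al.* (2017). Horizon-independent bounds for reinforcement learning were given by Li *et al.* (2021), Zhang *et al.* (2022) and Zhou *et al.* (2026). For a bounded number of actions, the last of these needs a total of $N/\Delta^2+N^8/\Delta$ episodes, up to logarithmic factors, for one initial distribution. Those papers treat general decision processes in which the starting state need not be at the learner's disposal, so their results are not contained in ours. For stopping problems we obtain a guarantee at all starting states, including the correct logarithmic factor.

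## 2. Inexact comparisons

### 2.1. The weighted iteration

For $A\subseteq B\subseteq S$, let $H_B(z,y)=\mathrm P_z(Z_{\tau(B)}=y)$. We regard $H_B$ as an operator on functions defined on $B$. For $B'\subseteq B$ we have $H_BH_{B'}=H_{B'}$.

The *restricted chain* on $B$ records the visits of $Z$ to $B$, omitting immediate repetitions before absorption. For $z\in B\setminus A$, its transition probabilities and the *advantage* of a function $f$ are
$$Q_B(z,\cdot)=H_{B\setminus\{z\}}(z,\cdot),\qquad a_Bf(z)=Q_Bf(z)-f(z).$$
The restricted chain enters any $B'$ with $A\subseteq B'\subseteq B$ according to $H_{B'}$. The strong Markov property gives
$$\mathrm E_z f(Z_{\tau_1(B)})-f(z)=\mathrm P_z(Z_{\tau_1(B)}\ne z)\,a_Bf(z),$$
and the probability on the right is positive. Thus FII deletes the states of positive advantage. Since $H_Bf$ is harmonic outside $B$, we also see that
$$a_Bf\le0\text{ on }B\setminus A\quad\Longrightarrow\quad H_Bf\text{ is excessive on }S. \tag{1}$$

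*Weighted FII* has parameters $\varepsilon,\eta>0$ and starts from $B^0=S$. At step $k$ it uses weights $w^k\ge1$ on $B^k$ whose sum is $N$. The *exact weights* are
$$w^k(y)=\sum_{x\in S}H_{B^k}(x,y);$$
simulated weights will be used in Section 3. Set
$$g^k=g+\eta\log_2w^k,\qquad a^k=a_{B^k}g^k,$$
and let $\hat a^k(z)$ be an estimate of $a^k(z)$ for each $z\in B^k\setminus A$. We put $B^{k+1}=B^k\setminus D^k$ according to the following rule.

(i) If some estimates exceed $\varepsilon$, let $D^k=\{\hat a^k>\varepsilon\}$.

(ii) Otherwise, if some estimates exceed $-\varepsilon$, let $D^k$ consist of the first such state in a fixed ordering of $S$.

(iii) Otherwise, put $K=k$ and terminate.

Clearly, $K\le N-1$. For $\varepsilon=\eta=0$ and exact estimates, the rule reduces to FII.

**Theorem 2.** *Use the exact weights and $\eta=2\varepsilon$. If $|\hat a^k-a^k|\le\varepsilon$ at every step, then*
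$$\ell(B^K)\le4\varepsilon\log_2N.$$

The errors may be chosen adversarially, and no bound on $g$ is required. The weights play a role similar to that of the sizes in weighted set union (Tarjan (1975)), although here the mass of a deleted state may be spread over many others.

We state the main step for general weights. Let $k(y)$ be the last index $k\le K$ with $y\in B^k$, and define
$$W(y)=w^{k(y)}(y),\qquad r^k(y)=\sum_{z\in D^k}w^k(z)H_{B^{k+1}}(z,y)\quad\text{for }k<k(y).$$

**Lemma 1.** *Assume that $\hat a^k\le a^k+\varepsilon$ at every step and that, for some $c>0$,*
$$2^{2\varepsilon/\eta}\sum_{k<k(y)}w^k(y)\,r^k(y)\le W(y)^2-c\quad\text{for all }y\in S. \tag{2}$$
*Then, with $B=B^K$,*
$$g\le H_Bg^K+\eta\log_2\frac Nc\le H_Bg+\eta\log_2\frac{N^2}{c}\quad\text{on }S. \tag{3}$$

*Proof.* (a) For $z\in D^k$ we have
$$g^k(z)\le H_{B^{k+1}}g^k(z)+2\varepsilon. \tag{4}$$
In case (ii) this follows from $a^k(z)>-2\varepsilon$. In case (i), $a^k>0$ on $D^k$. Along the restricted chain on $B^k$, the function $g^k$ is then a submartingale until the chain leaves $D^k$, and (4) follows by optional stopping.

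(b) Let $u=H_Bg^K$ and $\varphi=2^{(g-u)/\eta}$. Subtract $u=H_{B^{k+1}}u$ from (4), divide by $\eta$ and exponentiate. Jensen's inequality gives
$$w^k(z)\varphi(z)\le2^{2\varepsilon/\eta}\sum_{y\in B^{k+1}}H_{B^{k+1}}(z,y)\,w^k(y)\varphi(y).$$
Multiply by $w^k(z)=W(z)$ and sum over all $k$ and $z\in D^k$. By (2),
$$\sum_{z\notin B}W(z)^2\varphi(z)\le\sum_{y\in S}\big(W(y)^2-c\big)\varphi(y).$$
On $B$ we have $u=g^K$, and hence $\varphi=1/W$. Therefore
$$c\sum_{y\in S}\varphi(y)\le\sum_{y\in B}W(y)=N.$$
So $\varphi\le N/c$, which is the first inequality in (3). The second follows from $w^K\le N$. ∎

*Proof of Theorem 2.* The exact weights satisfy $w^0=1$ and $w^{k+1}=w^k+r^k$ on $B^{k+1}$. Hence $2w^kr^k\le(w^{k+1})^2-(w^k)^2$, and (2) holds with $c=1$.

At termination, $a^K\le\hat a^K+\varepsilon\le0$. By (1), the middle term of (3) is an excessive majorant of $g$, and so it dominates $v$. This gives $v\le H_{B^K}g+2\eta\log_2N$. ∎

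### 2.2. The logarithm is necessary

A *forward procedure* knows $\varepsilon$ and the transition matrix, but not $g$, and starts from $B^0=S$. At step $k$ it is told $a_{B^k}g(z)$, up to an error of at most $\varepsilon$, for every $z\in B^k\setminus A$. As a deterministic function of everything it has been told, it then either returns $B^k$ or chooses $B^{k+1}$ with $A\subseteq B^{k+1}\subseteq B^k$. It must return a set after finitely many steps.

Weighted FII with exact weights is a forward procedure, since $a^k=a_{B^k}g+\eta\,a_{B^k}\log_2w^k$.

**Theorem 3.** *Let $N=2^d+1$, where $d\ge2$. There is a chain on $N$ states such that, for every forward procedure, some pay-off and some admissible errors lead to a loss of at least $(d-1)\varepsilon/3$.*

The chain makes the comparisons resemble a knock-out tournament. For the related problem of finding a maximum by imprecise comparisons, see Ajtai *et al.* (2016).

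*Proof.* (a) Let $S=\{0,1\}^d\cup\{\partial\}$ and $A=\{\partial\}$. From a word, the chain makes a step of type $j\in\{1,\dots,d+1\}$ with probability proportional to $q^j$. A step of type $j\le d$ replaces the last $j$ digits by fair random digits. A step of type $d+1$ leads to $\partial$.

A *$j$-block* consists of the $2^j$ words with prescribed first $d-j$ digits. For $j\ge1$, its two *halves* are $(j-1)$-blocks.

Let $V$ be a nonempty set of words, and let $z\notin V$ be a word. We claim that, as $q\to0$, the law $H_{V\cup A}(z,\cdot)$ converges to the outcome of the following *descent*. Begin with the smallest block that contains $z$ and meets $V$. Pass repeatedly to a half that meets $V$, tossing a fair coin if both do.

To see this, note two facts.

- From a $j$-block that meets $V$, the chain hits $V$ before any step of type greater than $j$ with probability tending to $1$. Indeed, each step of type $j$ hits $V$ with probability at least $2^{-j}$.
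- The first exit from one half of a $j$-block has, in the limit, the uniform distribution on the other half.

By induction on $j$, these facts show that a uniform start in a $j$-block meeting $V$ gives, in the limit, the descent from that block. The second fact then proves the claim.

We fix $q$ so small that each of these finitely many laws is within $1/d$ of its limit in total variation.

(b) Run the procedure with all answers equal to $0$, obtaining $B^0\supseteq\dots\supseteq B^K$. Order the words so that each $B^k\setminus A$ is a final segment. Let $T_d=\{0,1\}^d$. For $j=d,\dots,1$, let $U_j$ be the half of $T_j$ containing the last word of $T_j$, and let $T_{j-1}$ be the other half. Put $U_0=T_0$. Then, for all $k$ and $j$,
$$B^k\cap T_j\ne\varnothing\quad\Longrightarrow\quad B^k\cap U_j\ne\varnothing. \tag{5}$$
With $\beta=\varepsilon/3$, define $g=\beta(d-j)$ on $U_j$ and $g(\partial)=0$.

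(c) We check that the answers were admissible. Let $z\in B^k\cap U_j$ and $V=B^k\setminus\{z,\partial\}$. If $V=\varnothing$, then $j=d$ by (5), and the advantage at $z$ is $0$. Otherwise, we compute the advantage under the descent law.

- If $V$ meets $U_j$, the descent stays in $U_j$, and the advantage is $0$.
- If $V$ meets $T_j$ but not $U_j$, the descent enters $T_{j-1}$. By (5), it passes from $T_i$ to $T_{i-1}$ with probability at most $\frac12$ for each $1\le i<j$. The advantage lies in $[\beta,2\beta]$.
- If $V$ misses $T_j$, then $j<d$, and $V$ meets $U_{j+1}$ by (5). The advantage is $-\beta$.

Since $0\le g\le\beta d$, the true advantage differs from these values by at most $\beta$. Its modulus is therefore at most $\varepsilon$.

(d) Let $y\in U_d$ be the last of all words. Either $y\in B^K$ or $B^K=A$, so $H_{B^K}g(y)=0$. On the other hand, $v(y)\ge H_{T_0\cup A}\,g(y)\ge\beta(d-1)$. ∎

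## 3. Simulated comparisons

In this section $0\le g\le1$. We know $S$, $A$ and $g$, and can simulate the chain from any state. For an integer $m\ge1$ and $0<\delta\le\frac14$, set
$$L=\log\frac N\delta,\qquad \lambda=\log\frac{100N^2m^2}{\delta}.$$
The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the maximum norm.

### 3.1. The simulation scheme

From each state we start $m$ *counting paths* and $m$ *test paths*, all independent. The same paths are used at every step, and are prolonged as the sets decrease. The weights are
$$w^k(y)=\frac1m\,\#\{\text{counting paths whose first state in }B^k\text{ is }y\}.$$
They are at least $1$ on $B^k$ and sum to $N$.

For $z\in B^k\setminus A$, let $Y_i$ be the first state in $B^k\setminus\{z\}$ on the $i$th test path from $z$, and put
$$X_i=g^k(Y_i)-g^k(z),\qquad i=1,\dots,m.$$
The estimate $\hat a^k(z)$ will be a fixed function of $X_1,\dots,X_m$. Because deletions are final, the reuse of paths is harmless.

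**Lemma 2.** *For each $z\notin A$ there is a sequence $(\tilde B^k,\tilde g^k)$ of length at most $N$, independent of the test paths from $z$, which agrees with $(B^k,g^k)$ for all $k\le k(z)$.*

*Proof.* Run the algorithm with $z$ excluded from rules (i) and (ii). This run never looks at the test paths from $z$. It makes the same decisions as the original run until the latter deletes $z$. ∎

Consequently, we may apply inequalities for independent, identically distributed variables to $X_1,\dots,X_m$ as if $B^k$ and $g^k$ were fixed. An inequality that fails with probability at most $p$ in that setting fails somewhere during the run with probability at most $N^2p$.

**Lemma 3.** *Let $\eta=4\varepsilon$ and $m\ge100\lambda$. With probability at least $1-2N\mathrm e^{-\lambda}$, condition (2) holds with $c=\frac12$.*

*Proof.* Fix $y$ and omit it from the notation. For $k\ge k(y)$, put $w^k=W$ and $r^k=0$. Let $\bar w^k=1+\sum_{j<k}r^j$.

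Let $\mathcal F_k$ be generated by all test paths and by the counting paths up to their entrance into $B^k$. Then $B^{k+1}$ and $r^k$ are $\mathcal F_k$-measurable. By the strong Markov property and induction, the counting paths continue, given $\mathcal F_k$, as independent copies of the chain. Thus $m(w^{k+1}-w^k)$ is conditionally a sum of independent indicators with total mean $mr^k$. For real $s$, the process
$$\exp\big(m[s(w^k-1)-(\mathrm e^s-1)(\bar w^k-1)]\big)$$
is therefore a supermartingale starting at $1$. The probability that it ever exceeds $\mathrm e^\lambda$ is at most $\mathrm e^{-\lambda}$.

Take $s=\pm\frac1{10}$, and use $\lambda/m\le\frac1{100}$ and $\bar w^k\ge1$. Outside the two exceptional events we obtain $0.9\,\bar w^k\le w^k\le1.1\,\bar w^k$ for all $k$. Since $2\bar w^kr^k\le(\bar w^{k+1})^2-(\bar w^k)^2$, it follows that
$$\sqrt2\sum_kw^kr^k\le\frac{1.1}{\sqrt2}\Big(\frac{W^2}{0.81}-1\Big)\le W^2-\frac12 .$$
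A union bound over $y$ completes the proof. ∎

This already gives an algorithm that only simulates, counts and averages.

**Corollary 1.** *Let $\hat a^k(z)=m^{-1}\sum_iX_i$, $\varepsilon=\sqrt{2\lambda/m}$ and $\eta=4\varepsilon$. With probability at least $1-\delta$,*
$$\ell(B^K)\le12\sqrt{2\lambda/m}\,\log_2N.$$

*Proof.* We may assume that the bound is less than $1$. Then $m\ge100\lambda$ and $0\le g^k\le2$. By Hoeffding's inequality and Lemma 2, all estimates are within $\varepsilon$ of the advantages, except with probability $2N^2\mathrm e^{-\lambda}$. As in the proof of Theorem 2, Lemmas 1 and 3 and (1) give $\ell(B^K)\le\eta\log_2(2N^2)\le12\varepsilon\log_2N$. ∎

### 3.2. The optimal rate

To remove the surplus logarithms, we take a smaller $\varepsilon$ and use the weighted iteration only to reach a restricted chain that is absorbed quickly. Put $\kappa=\lambda^2/m$.

*Stage 1.* Run the scheme of Section 3.1 with
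$$\varepsilon=\frac{\kappa^{3/5}}{\lambda},\qquad\eta=4\varepsilon,\qquad \hat a^k(z)=\frac1m\sum_{i=1}^m\Big(X_i-\frac{X_i^2}{12}\Big).$$
Write $B=B^K$ and $Q=Q_B$.

*Stage 2.* For each $z\in B\setminus A$, run $m$ new paths of the restricted chain from $z$ until absorption. Let $M_z\ge m$ be their total number of visits to $z$, including those at time $0$. Then run $4m$ further paths from $z$. Let $\hat Q(z,\cdot)$ be the empirical distribution of their first $M_z$ transitions out of $z$. If there are fewer than $M_z$ such transitions for some $z$, return $\hat F=B$.

*Stage 3.* Otherwise, apply exact FII on $B$ to the pay-off $g$ and the kernel $\hat Q$, with $A$ absorbing. Return the resulting set $\hat F$.

Each path of the restricted chain is read off from one path of $Z$. So at most $7m$ paths are started from each state.

**Theorem 4.** *With probability at least $1-\delta$,*
$$\ell(\hat F)\le C\bigg(\sqrt{\frac Lm}+\Big(\frac{\lambda^2}{m}\Big)^{3/5}\bigg).$$
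*If $m\ge L^7$, the right-hand side is at most $C\sqrt{L/m}$.*

We first analyse Stage 3 for a fixed set $B\ne A$. For $x\in B$ and $z\in B\setminus A$, let $G(x,z)$ be the expected number of visits to $z$ by the restricted chain started at $x$. With $Gf=\sum_{z\in B\setminus A}G(\cdot,z)f(z)$, we have
$$G(Qf-f)=H_Af-f. \tag{6}$$
Write $\sigma_f^2=Q(f^2)-(Qf)^2$. Let $h$ and $\hat h$ be the value functions on $B$ for the pay-off $g$ under $Q$ and $\hat Q$, respectively. Then
$$h=\max\{g,Qh\},\qquad \hat h=\max\{g,\hat Q\hat h\},$$
and $\hat F=\{\hat h=g\}$ by Theorem 1.

We use Bernstein's inequality in two forms; see Boucheron *et al.* (2013, Chapter 2). Let $U$ be a sum of independent centred variables of modulus at most $b$, with total variance $s^2$. Then
$$\mathrm P\big(|U|>C(s\sqrt t+bt)\big)\le2\mathrm e^{-t}\quad(t>0),\qquad \|U\|_p\le C(s\sqrt p+bp)\quad(p\ge2),$$
where $\|\cdot\|_p$ is the $L^p$-norm.

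**Proposition 1.** *There is an absolute constant $\rho_0\in(0,1)$ with the following property. Assume that*
$$G1\le\rho^2m/\lambda\quad\text{for some }0<\rho\le\rho_0.$$
*Let the rows $\hat Q(z,\cdot)$, $z\in B\setminus A$, be empirical distributions of independent samples from $Q(z,\cdot)$, of fixed sizes $M_z\ge m\max\{1,G(z,z)/2\}$. Then, with probability at least $1-\delta/2$,*
$$h-H_{\hat F}g\le C\big(\sqrt{L/m}+\rho^3\big)\quad\text{on }B.$$

The total variance bounds in the proof are of the kind used by Azar *et al.* (2013). The absorbing-state device in part (c) is due to Agarwal *et al.* (2020). Part (b) is specific to stopping problems: the errors of all stopping rules are controlled by a single maximum along the path.

*Proof.* Note that $\lambda\le m$, since $G1\ge1$ on $B\setminus A$. Let $(Y_n)_n$ be the restricted chain, and set
$$\chi=\hat h-h,\qquad \xi=(\hat Q-Q)h,\qquad \zeta=(\hat Q-Q)\chi.$$
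These functions vanish on $A$. With the samples held fixed, define
$$\psi(x)=\mathrm E_x\max_t\Big|\sum_{n<t}\xi(Y_n)\Big|,\qquad \Gamma=\big\|\,G|\zeta|\,\big\|,\qquad R=\|\psi\|+\Gamma.$$

(a) We show that
$$\|\chi\|\le R\quad\text{and}\quad h-H_{\hat F}g\le2R. \tag{7}$$
For $A\subseteq B'\subseteq B$, let $\tau'$ be the entrance time of $(Y_n)_n$ into $B'$. Dynkin's formula reads
$$\hat h(x)=H_{B'}\hat h(x)+\mathrm E_x\sum_{n<\tau'}(\hat h-Q\hat h)(Y_n).$$
Here $\hat h-Q\hat h\ge\xi+\zeta$, with equality outside $\hat F$. The choice $B'=\{h=g\}$ gives $\hat h\ge h-R$. The choice $B'=\hat F$ gives $\hat h\le H_{\hat F}g+R\le h+R$. Together these prove (7).

(b) We bound $\psi$. Since $Q(1-h)\ge1-h\ge0$, we have $\sigma_h^2\le Q((1-h)^2)-(1-h)^2$. By (6),
$$G\sigma_h^2\le1. \tag{8}$$

Let $p=L+4$, so that $4\le p\le\lambda$. Fix a path $y_0,\dots,y_{t-1}$ in $B\setminus A$. Let $n_{ij}(z)$ count its visits to $z$ at the times $i\le n<j$, and let $\Sigma_{ij}=\sum_zn_{ij}(z)\xi(z)$. Taking norms with respect to the samples, Bernstein's inequality gives
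$$\|\Sigma_{ij}\|_p^2\le\gamma(i,j):=Cp\sum_zn_{ij}(z)^2\,\frac{\sigma_h^2(z)+p/m}{M_z}.$$
The counts are nonnegative and additive, so $\gamma(i,j)+\gamma(j,l)\le\gamma(i,l)$. The bisection argument of Móricz (1976) now yields
$$\Big\|\max_{j\le t}|\Sigma_{0j}|\Big\|_p\le7\gamma(0,t)^{1/2}. \tag{9}$$
Indeed, let $l$ be the first index with $\gamma(0,l)>\gamma(0,t)/2$. Both $\gamma(0,l-1)$ and $\gamma(l,t)$ are at most $\gamma(0,t)/2$. The maximum in (9) is at most $|\Sigma_{0l}|$ plus the larger of $\max_{j<l}|\Sigma_{0j}|$ and $\max_{l\le j\le t}|\Sigma_{lj}|$. Induction on the length of the path proves (9), because $1+7\cdot2^{1/p-1/2}\le7$.

The total number $n(z)$ of visits of $(Y_n)_n$ to $z$ is geometric, given that it is positive. Hence $\mathrm E_x\,n(z)^2\le2G(x,z)G(z,z)$. We average (9) over the path using the inequalities of Minkowski and Jensen. Since $G(z,z)/M_z\le2/m$, we find from (8) that
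$$\|\psi(x)\|_p^2\le\frac{Cp}{m}\,G\Big(\sigma_h^2+\frac pm\Big)(x)\le\frac{Cp}{m}.$$
By Markov's inequality, outside an event of probability $N\mathrm e^{-p}\le\delta/4$,
$$\|\psi\|\le C\sqrt{L/m}. \tag{10}$$

(c) For $z\in B\setminus A$ and $s\in[0,1]$, let $\hat h_{z,s}$ be the value function under $\hat Q$ when $z$ is made absorbing with pay-off $s$. It is independent of the sample at $z$, and $\|\hat h_{z,s}-\hat h_{z,s'}\|\le|s-s'|$.

For $s=\hat h(z)$ we have $\hat h_{z,s}=\hat h$. To see this, note that $\hat h$ is an excessive majorant in the modified problem, so that $\hat h_{z,s}\le\hat h$. It follows that $\hat Q\hat h_{z,s}(z)\le s$. Hence $\hat h_{z,s}$ is an excessive majorant in the unmodified problem as well.

Apply Bernstein's inequality at each $z$ to $h$ and to the functions $\hat h_{z,s}-h$, where $s\in\{0,m^{-2},2m^{-2},\dots,1\}$. One of the latter functions is within $m^{-2}$ of $\chi$. Outside an event of probability $2N(m^2+2)\mathrm e^{-\lambda}\le\delta/4$, we therefore have
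$$|\xi|\le C\Big(\sqrt{\frac\lambda m}\,\sigma_h+\frac\lambda m\Big),\qquad
|\zeta|\le C\Big(\sqrt{\frac\lambda m}\,\sigma_\chi+\frac\lambda m\|\chi\|+\frac1{m^2}\Big).$$
We apply $G$ and use $(G\sigma_f)^2\le G1\cdot G\sigma_f^2$. With (7) and (8), this gives
$$G|\xi|\le C\rho,\qquad \Gamma\le C\Big(\rho\,\|G\sigma_\chi^2\|^{1/2}+\rho^2R+\frac1m\Big). \tag{11}$$

(d) The equations for $h$ and $\hat h$ imply that $|\chi|\le|\hat Q\hat h-Qh|=|Q\chi+\xi+\zeta|$. Hence
$$\chi^2-(Q\chi)^2\le2\|\chi\|\,(|\xi|+|\zeta|).$$
By (6), $G(Q(\chi^2)-\chi^2)=-\chi^2\le0$. It follows that $G\sigma_\chi^2\le2R(C\rho+R)$, and (11) becomes
$$\Gamma\le C\Big(\rho^{3/2}R^{1/2}+\rho R+\frac1m\Big).$$
For sufficiently small $\rho_0$, the right-hand side is at most $R/2+C(\rho^3+1/m)$. Thus $R\le2\|\psi\|+C(\rho^3+1/m)$, and the assertion follows from (7) and (10). ∎

*Proof of Theorem 4.* The loss never exceeds $1$, so we may assume that $\kappa$ is smaller than a suitable absolute constant. Then $m\ge100\lambda$, $0\le g^k\le2$ and $12\lambda/m\le\varepsilon/2$. Moreover, the number $\rho>0$ defined by
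$$\rho^2=\frac{8\lambda}{m\varepsilon}=8\kappa^{2/5}$$
is at most $\rho_0$.

(a) For $|x|\le\frac16$ we have
$$\mathrm e^{x-x^2}\le1+x,\qquad \mathrm e^{-x+x^2}\le1-x+2x^2.$$
Apply these with $x=X_i/12$, take expectations of the products, and use Markov's inequality and Lemma 2. Outside an event of probability $2N^2\mathrm e^{-\lambda}$, all estimates of Stage 1 satisfy
$$\mathrm E\Big(X-\frac{X^2}6\Big)-\frac\varepsilon2\le\hat a^k(z)\le a^k(z)+\frac\varepsilon2. \tag{12}$$
Here $X=g^k(Y)-g^k(z)$, and the expectation is over $Y$ with law $Q_{B^k}(z,\cdot)$. From now on we assume that (12) and the conclusion of Lemma 3 hold.

(b) By Lemma 1,
$$g\le H_Bg+\eta\log_2(2N^2)\le H_Bh+6\kappa^{3/5}.$$
The function $H_Bh$ is excessive by (1), and so
$$v\le H_Bh+6\kappa^{3/5}. \tag{13}$$
If $B=A$, this already proves the bound on the loss.

(c) At termination, (12) gives $\mathrm E(X-X^2/6)\le-\varepsilon/2$ for all $z\in B\setminus A$. Put $f=(3-g^K)^2$ and $t=3-g^K(z)\in[1,3]$. Then
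$$Qf(z)-f(z)=\mathrm E(-2tX+X^2)\ge-2t\,\mathrm E\Big(X-\frac{X^2}6\Big)\ge\varepsilon.$$
Since $1\le f\le9$, it follows from (6) that $G1\le8/\varepsilon=\rho^2m/\lambda$.

(d) Condition on Stage 1. The number of visits to $z$ on a restricted path from $z$ is geometric on $\{1,2,\dots\}$ with mean $G(z,z)$. A sum of $j$ independent such variables exceeds twice its mean with probability at most $\mathrm e^{-j/6}$. The same bound holds for falling below half its mean; see Janson (2018). Hence, except with probability $3N\mathrm e^{-m/6}$, we have
$$\tfrac12mG(z,z)\le M_z\le2mG(z,z)\quad\text{for all }z\in B\setminus A,$$
and the $4m$ further paths supply enough transitions.

For the analysis, let each series of further paths be continued indefinitely. The successive transitions out of $z$ in the series started at $z$ are independent with law $Q(z,\cdot)$. They are also independent of the other series and of all the numbers $M_y$. Conditionally on these numbers, Proposition 1 applies. Together with (13), it gives
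$$v-H_{\hat F}g\le H_B(h-H_{\hat F}g)+6\kappa^{3/5}\le C\big(\sqrt{L/m}+\kappa^{3/5}\big).$$
The exceptional probabilities sum to at most $(2N^2+5N)\mathrm e^{-\lambda}+\delta/2\le\delta$.

(e) We have $\lambda\le C(L+\log m)$. If $m\ge L^7$, then $L^{6/5}m^{-3/5}\le\sqrt{L/m}$. Also, $(\log m)^{6/5}m^{-3/5}\le Cm^{-1/2}$. This proves the last assertion. ∎

### 3.3. A lower bound

The matching bound holds even if the paths are allocated adaptively. It reflects the known fact that recovering $N$ noisy bits takes order $N\log N$ observations (Feige *et al.* (1994)). We include a proof in the form required here.

**Theorem 5.** *Let $N\ge150$, $\delta\le\frac14$ and $m\ge L$. Consider any possibly randomized method that simulates at most $Nm$ paths, from adaptively chosen states, and returns a stopping set. For some chain on $N$ states with pay-off in $[0,1]$, its loss is at least $\frac1{16}\sqrt{L/m}$ with probability greater than $\delta$.*

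*Proof.* Put $\Delta=\frac1{16}\sqrt{L/m}$. Take two absorbing states with pay-offs $0$ and $1$. Each of the other $N-2$ states $z$ has pay-off $\frac12$ and is absorbed in one step, reaching pay-off $1$ with probability $\frac12+s_z\Delta$. Let the signs $s_z=\pm1$ be independent and fair. A loss smaller than $\Delta$ requires every sign to be identified.

Let $n_z$ be the number of paths started from $z$. Let $\Lambda_z$ be their log-likelihood ratio for the true sign against the opposite one. One path contributes at most $16\Delta^2$ in expectation, so Wald's identity gives $\mathrm E\Lambda_z\le16\Delta^2\,\mathrm En_z$. Since $\mathrm E\,\mathrm e^{-\Lambda_z}=1$ and $x^-\le\mathrm e^{-x-1}$, we obtain
$$\mathrm E|\Lambda_z|\le16\Delta^2\,\mathrm En_z+1.$$
With probability at least $\frac12$, the average of the $|\Lambda_z|$ is therefore at most $64\Delta^2m+2=L/4+2$.

Given the observations, the signs are independent, and any guess of $s_z$ is wrong with probability at least $\frac12\mathrm e^{-|\Lambda_z|}$. On the event just described, Jensen's inequality shows that these probabilities sum to at least
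$$\frac N4\,\mathrm e^{-L/4-2}=\frac{\delta}{4\mathrm e^2}\Big(\frac N\delta\Big)^{3/4}\ge4\delta.$$
So some sign is missed with probability at least $\frac12(1-\mathrm e^{-4\delta})>\delta$. The same must hold for some fixed choice of the signs. ∎

## 4. Applications

### 4.1. Discounting

Consider the pay-off $\alpha^nf(Z_n)$, $0<\alpha<1$, for an arbitrary finite chain. Adjoin an absorbing state of pay-off $0$, entered with probability $1-\alpha$ at each step, and let $A$ consist of this state. Theorem 2 applies, and so do Corollary 1 and Theorem 4 when $0\le f\le1$. The parameters of the algorithms and the bounds on their losses are the same for all $\alpha$.

### 4.2. Finite horizon

For a pay-off $g(Z_n,n)$ with $n\le T$, we use the space–time chain, with $A=S\times\{T\}$. The bound of Theorem 2 becomes $4\varepsilon\log_2(N(T+1))$.

### 4.3. Linear costs

Consider $f(Z_n)-cn$ for an absorbing chain, with stopping enforced at $\tau(A)$. Up to a term depending only on the starting state, this is the problem with pay-off $g(z)=f(z)+c\,\mathrm E_z\tau(A)$. With $\sigma=\tau(B\setminus\{z\})$, we have
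$$a_Bg(z)=\mathrm E_zf(Z_\sigma)-c\,\mathrm E_z\sigma-f(z).$$
Here the advantages can be estimated without knowing $g$, as in the model of Section 2.2. Theorem 2 applies however large the expected total cost may be.

### 4.4. Discussion

The results of Section 3 count paths, whose lengths depend on the chain. No uniform bound on the number of transitions is possible: a chain may take arbitrarily long to reveal in which state it is absorbed.

Two questions remain open. Theorem 3 does not cover randomized forward procedures. Also, for $L\le m<L^7$, the second term in Theorem 4 may dominate, and we do not know whether the order $\sqrt{L/m}$ can be attained throughout this range.
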